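# Randomization and Adaptivity in Online Posted Pricing with Identical Time-Discounted Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers one item to agents who arrive according to a Poisson process of rate $\lambda$. The agents share an unknown initial valuation in $[1,h]$, discounted over time by a known function $\xi$. Romano, Tartaglia, Marchesi, and Gatti (2021) construct a mechanism $\mathcal M_{\rm c}$ and state that, for every $\xi$, no deterministic price path has a better competitive ratio. We show that this holds for all $h$ if and only if an explicit exponential average of $\xi$ is log-concave. In that case, which covers every log-concave discount, we prove more: $\mathcal M_{\rm c}$ is optimal among all *randomized* non-adaptive mechanisms.

For general discounts, a deterministic path can beat $\mathcal M_{\rm c}$ by a factor arbitrarily close to $2-1/(1+\ln h)$. No mechanism, even an adaptive one, exceeds this factor. Finally, for fixed $h$ and fixed $\xi$ with $\xi'(0)=-\gamma<0$, we give an adaptive mechanism with ratio $1-(1+o(1))\sqrt{\gamma\ln h/\lambda}$ as $\lambda\to\infty$. Its loss is asymptotically optimal, and is smaller than that of $\mathcal M_{\rm c}$ by a factor $\sqrt2$.

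## 1 Introduction

A posted-price mechanism makes one offer to each arriving agent and stops at the first acceptance. When the value of the item is unknown, a natural strategy is a *markdown*, which starts high and lowers the price. If the item also loses value while it remains unsold, as a vacant room does, a slow markdown wastes the item and a fast one undercharges the buyer.

Romano et al. (2021) study this trade-off with Poisson arrivals. Their main result (their Theorem 1) concerns the *identical valuation* (IV) setting. It gives a markdown $\mathcal M_{\rm c}$ that earns the same fraction of the benchmark revenue at every valuation. It also asserts that $\mathcal M_{\rm c}$ is optimal, for every discount function, among mechanisms whose price is a deterministic function of time. A seller can also toss coins, and can often count rejected offers. This paper compares $\mathcal M_{\rm c}$ with these larger classes.

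**Original Contributions.** All our results concern the IV setting. Let $\Phi(t)$ be the expected discount at the first arrival after time $t$.

1. If $\Phi$ is log-concave, then $\mathcal M_{\rm c}$ is optimal among randomized non-adaptive mechanisms for every $h$. Otherwise, for some $h$, it is not even optimal among deterministic ones (Theorem 1). Thus the earlier theorem is false in its stated generality, and we extend it to randomized mechanisms for every pair $(\xi,\lambda)$ for which it holds for all $h$.
2. Over all discounts, the supremum of the factor by which $\mathcal M_{\rm c}$ can be improved is exactly $2-1/(1+\ln h)$ (Theorem 2). The upper bound covers adaptive mechanisms. The lower bound uses a deterministic path made of two markdowns.
3. For fixed $h$ and a fixed discount with finite negative slope at $0$, we find the optimal loss of adaptive mechanisms as $\lambda\to\infty$, including its leading constant (Theorem 3). In particular, for large $\lambda$ we beat $\mathcal M_{\rm c}$ under the linear discount.

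The gap in the earlier proof is in its Lemma 1, which sorts a price path by exchanging adjacent time intervals. The cost of one exchange vanishes with the length of the intervals, but the total cost of all exchanges is not controlled. We do not use that lemma.

**Other Related Works.** Markdowns for a common unknown valuation go back at least to Lazear (1986). Babaioff et al. (2017) study competitive ratios with a known number of agents and no discount. Eren and Maglaras (2010) obtain the ratio $1/(1+\ln h)$ by price skimming. Their price schedule and the standard equal-revenue distribution both appear in our proof of Theorem 2. Caldentey, Liu, and Lobel (2017) study minimax regret for customers who monitor prices continuously.

The closest structural results are due to Cui, Jia, and Lavastida (2023). A single customer in their unit-demand pool model corresponds to the IV setting without time discount. For known demand, they prove that some markdown is optimal among deterministic paths, and that its revenue is concave in the time spent at each price. Our Lemmas 1 and 2 play the same two roles under discounting, with different proofs. Our upper bounds average over valuations, as in Yao's principle (Borodin and El-Yaniv 2005). The random offset in Theorem 3 is a standard device in online search (Kao, Reif, and Tate 1996).

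## 2 Preliminaries

Agents arrive at the times $W_1<W_2<\cdots$ of a Poisson process of rate $\lambda$. They share an initial valuation $v\in[1,h]$, where $h>1$, and we write $L:=\ln h$. The discount $\xi:[0,T]\to[0,1]$ is continuous and non-increasing, with $\xi(0)=1$ and $\xi(T)=0$. Shortening the horizon if necessary, we assume $\xi>0$ on $[0,T)$. We extend $\xi$ by $1$ before time $0$ and by $0$ after time $T$.

We write a price at time $t$ as $\xi(t)q$ and call $q\ge0$ the *undiscounted price*. It is accepted if $q\le v$. The seller knows $\xi,\lambda,T,h$, but not $v$. We consider three nested classes of mechanisms, all assumed measurable.

- A *deterministic* mechanism is a function $q(t)$. This is the class of Romano et al.
- A *randomized* mechanism first draws a seed. Given the seed, an agent arriving at time $t$ is offered an independent price whose distribution depends only on $t$. This includes all distributions over deterministic mechanisms.
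- An *adaptive* mechanism may base each offer on a seed, on the arrival times so far, and on the earlier rejected offers.

The first two classes are *non-adaptive*.

### Performances of Posted-Price Mechanisms

Let $R_{\mathcal M}(v)$ be the expected revenue of $\mathcal M$ at valuation $v$, and define
$$\Phi(t):=\int_t^\infty \xi(s)\,\lambda e^{-\lambda(s-t)}\,ds .$$
A seller who knows $v$ earns $v\Phi(0)$, so the competitive ratio is
$$\rho(\mathcal M):=\inf_{v\in[1,h]}\frac{R_{\mathcal M}(v)}{v\,\Phi(0)} .$$
Except where $\lambda$ varies (Corollary 1 and Theorem 3), we rescale time so that $\lambda=1$. Then $\Phi'=\Phi-\xi$, and for $t<T$ we have
$$c(t):=\frac{\Phi(t)}{\xi(t)}\in(0,1),\qquad (\ln\Phi)'=1-\frac1c .$$
Hence $\Phi$ is strictly decreasing up to time $T$. It is log-concave on $[0,T)$ exactly when $c$ is non-increasing there. In that case $c$ is non-increasing on $(-\infty,T)$, because $c=\Phi$ at negative times.

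### The Mechanism $\mathcal M_{\rm c}$

The function $t\mapsto\int_0^t(\xi(s)/\Phi(t)-1)\,ds$ increases continuously and strictly from $0$ to $\infty$ on $[0,T)$. So there are unique $t_0$ and $k$ with
$$k=\Phi(t_0),\qquad \int_0^{t_0}(\xi(s)-k)\,ds=kL. \tag{1}$$
The mechanism $\mathcal M_{\rm c}$ posts the undiscounted price
$$q_{\rm c}(t)=\exp\int_t^{t_0}\Big(\frac{\xi(s)}k-1\Big)ds\quad(t\le t_0),\qquad q_{\rm c}(t)=1\quad(t\ge t_0).$$
This price decreases strictly from $h$ to $1$ on $[0,t_0]$.

**Proposition 1** (Romano et al. 2021). *For all $v\in[1,h]$, we have $R_{\mathcal M_{\rm c}}(v)=kv$. Hence $\rho(\mathcal M_{\rm c})=k/\Phi(0)$.*

Two formulas of Romano et al. need adjustment. The numerator in their Corollary 1 should contain $\xi(t_0+t)$ in place of $\xi(t)$; their closed form for the linear discount agrees with (1). Also, (1) gives $k=\int_0^{t_0}\xi\big/(L+t_0)$. So the ratio has order $1/\log h$ as $h\to\infty$, rather than the $1/\log^2h$ in their Table 1.

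## 3 Non-Adaptive Mechanisms

The main result of this section (Theorem 1) rests on three lemmas. Full proofs of the lemmas, of Proposition 1, and of the results of Section 4 are given in the Appendix.

For a non-increasing function $\theta:[1,h]\to[0,T]$, let
$$R_\theta(v):=v\,\Phi(\theta(v))-\int_1^v e^{\theta(v)-\theta(y)}\,\Phi(\theta(y))\,dy .$$
One can read $R_\theta$ as the revenue of a markdown that becomes acceptable to valuation $v$ at time $\theta(v)$. The first lemma replaces arbitrary prices by such a markdown. It does so by preserving, for each valuation, the expected discount at the time of sale.

**Lemma 1.** *Suppose $\Phi$ is log-concave. For every randomized mechanism and every value of its seed, there is a non-increasing $\theta:[1,h]\to[0,T]$ such that the expected revenue given the seed is at most $R_\theta(v)$ for all $v\in[1,h]$.*

To handle mixtures of markdowns, we exhibit weights on the valuations against which $\mathcal M_{\rm c}$ is a best response. For a function $R$ on $[1,h]$, set
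$$J(R):=\frac{R(h)}h+\int_0^{t_0}\frac{\xi(\sigma)}k\,\frac{R(q_{\rm c}(\sigma))}{q_{\rm c}(\sigma)}\,d\sigma,\qquad Z:=1+\int_0^{t_0}\frac{\xi(\sigma)}k\,d\sigma .$$
Then $J(R)/Z$ is an average of the ratios $R(v)/v$.

**Lemma 2.** *If $\Phi$ is log-concave, then $J(R_\theta)\le kZ$ for every non-increasing $\theta:[1,h]\to[0,T]$.*

When log-concavity fails, a single short price increase near the end of the schedule can help.

**Lemma 3.** *If $\Phi$ is not log-concave on $[0,T)$, then for some $h>1$ there is a deterministic mechanism $\mathcal M$ with $\rho(\mathcal M)>\rho(\mathcal M_{\rm c})$.*

**Theorem 1.** *In the IV setting, fix $\xi$, $T$, and $\lambda$. The following are equivalent.*

*(a) $\Phi$ is log-concave on $[0,T)$.*

*(b) For every $h>1$, $\mathcal M_{\rm c}$ is optimal among randomized non-adaptive mechanisms.*

*(c) For every $h>1$, $\mathcal M_{\rm c}$ is optimal among deterministic mechanisms.*

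*Proof.* Assume (a), and let $\mathcal M$ be randomized. Apply Lemmas 1 and 2 to each seed and take expectations. This gives $J(R_{\mathcal M})\le kZ$, so $\inf_vR_{\mathcal M}(v)/v\le k$, which proves (b). Clearly (b) implies (c). Lemma 3 shows that (c) implies (a). ∎

**Corollary 1.** *$\mathcal M_{\rm c}$ is optimal for all $\lambda$ and $h$, in either non-adaptive class, if and only if $\xi$ is log-concave on $[0,T)$.*

*Proof.* If $\xi$ is log-concave, then $\xi(t+s)/\xi(t)$ is non-increasing in $t$ for each $s\ge0$. So is its average $\Phi(t)/\xi(t)$, which gives (a). Conversely, $\Phi\to\xi$ pointwise as $\lambda\to\infty$, and log-concavity passes to the limit. ∎

The linear discount $1-t/T$ is log-concave. The hyperbolic variant $(1-t/T)/(1+at)$ with $aT>1$ is not, because its logarithm has second derivative $a^2-T^{-2}>0$ at $0$. For this discount and every sufficiently large $\lambda$, $\mathcal M_{\rm c}$ is suboptimal for some $h$.

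## 4 Improving on $\mathcal M_{\rm c}$

### A Sharp Bound for a General Discount

We now drop log-concavity and allow adaptivity.

**Theorem 2.** *In the IV setting, for all $\xi,T,\lambda,h$, every adaptive mechanism $\mathcal M$ satisfies*
$$\rho(\mathcal M)\le\Big(2-\frac1{1+\ln h}\Big)\rho(\mathcal M_{\rm c}).$$
*For each $h>1$, no smaller factor holds for all $\xi,T,\lambda$, even if $\mathcal M$ is required to be deterministic.*

The extremal discounts have a brief period of full value followed by a long plateau. Running one markdown in each period collects revenue from both.

### A Mechanism That Counts Rejections

Suppose that $\xi(t)=1-\gamma t+o(t)$ as $t\downarrow0$, with $0<\gamma<\infty$. Set
$$\delta:=\gamma/\lambda,\qquad n:=\sqrt{L/\delta},\qquad y(s):=\delta\,\big(\max\{n-s,0\}\big)^2 .$$
The mechanism $\mathcal M_{\rm a}$ draws $U$ uniformly from $[0,1)$. It offers the $i$-th agent the price $\xi(W_i)\,e^{y(i-1+U)}$.

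**Theorem 3.** *In the IV setting, fix $h>1$ and a discount as above. As $\lambda\to\infty$,*
$$1-\rho(\mathcal M_{\rm a})\ \sim\ 1-\sup_{\mathcal M\ \rm adaptive}\rho(\mathcal M)\ \sim\ \sqrt{\frac{\gamma\ln h}\lambda},\qquad\text{whereas}\qquad 1-\rho(\mathcal M_{\rm c})\sim\sqrt{\frac{2\gamma\ln h}\lambda}.$$
*For the linear discount and all $\lambda,T,h$, we have $\rho(\mathcal M_{\rm a})\ge1-\sqrt{\frac{\ln h}{\lambda T}}-\frac1{\lambda T}$.*

If $\xi$ is also log-concave, Theorem 1 shows that randomization alone gains nothing. The factor $\sqrt2$ is then exactly the asymptotic value of adaptivity.

## 5 Conclusion and Future Works

In the IV setting, log-concavity of $\Phi$ decides whether $\mathcal M_{\rm c}$ is an optimal non-adaptive mechanism for all $h$. In every instance, its ratio is within a factor $2-1/(1+\ln h)$ of the adaptive optimum. We have not identified the optimal non-adaptive mechanism when log-concavity fails, nor the exact adaptive optimum at a finite arrival rate. It would also be interesting to know whether price increases help with independent random valuations, which we have not treated.

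# Appendix

## A Omitted Proofs for Non-Adaptive Mechanisms

### Proof of Proposition 1

For a deterministic path $q$, let $C_v(t)$ be the expected revenue at valuation $v$ when the item is still available at time $t$. Then $C_v(T)=0$ and, almost everywhere,
$$C_v'=\mathbf 1\{q\le v\}\,(C_v-\xi q). \tag{2}$$
Call a segment of the path a *$k$-descent* if $q'=(1-\xi/k)q$ on it. On the part of a $k$-descent where $q\le v$, the solutions of (2) are
$$C_v(t)=kq(t)+\text{const}\cdot e^t. \tag{3}$$
For $\mathcal M_{\rm c}$ we have $C_v(t_0)=\Phi(t_0)=k$, so the constant is zero. Thus $C_v=kv$ when $q_{\rm c}$ reaches $v$, and $C_v$ is constant before that time. ∎

### Proof of Lemma 1

For measurable $\alpha:[0,T]\to[0,1]$, define
$$f_\alpha(t):=\int_t^T\alpha(s)\xi(s)\,e^{-\int_t^s\alpha}\,ds .$$
This is the expected discount at the first point after $t$ of a Poisson process of intensity $\alpha$. Since $\xi$ is non-increasing, thinning shows that $f_\alpha\le f_\beta\le\Phi$ whenever $\alpha\le\beta\le1$. Define $\theta_\alpha\in[0,T]$ by $\Phi(\theta_\alpha)=f_\alpha(0)$. Then $\alpha\le\beta$ implies $\theta_\beta\le\theta_\alpha$. We claim that it also implies
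$$\int_0^T\alpha(t)\xi(t)\,e^{-\int_0^t\beta}\,dt\ \ge\ e^{\theta_\beta-\theta_\alpha}\,\Phi(\theta_\alpha). \tag{4}$$

**Proof of (4).** Write $a=f_\alpha(t)$ and $b=f_\beta(t)$. Let $t_a,t_b\in[0,T]$ satisfy $\Phi(t_a)=a$ and $\Phi(t_b)=b$, so that $t\le t_b\le t_a$. Put
$$E:=e^{t_b-t_a},\qquad\Psi:=Ea,\qquad c_a:=c(t_a).$$
All of these are functions of $t$. Let $T'$ be the first zero of $a$. If $T'=0$, then (4) is trivial.

Otherwise $\Psi$ is locally Lipschitz on $[0,T')$, because $\Phi^{-1}$ is $C^1$ on $(0,\Phi(0)]$. Writing $\xi=\xi(t)$, we have almost everywhere
$$a'=-\alpha(\xi-a),\qquad t_a'=\alpha\,\frac{\xi-a}{\xi(t_a)-a},\qquad t_b'=\beta\,\frac{\xi-b}{\xi(t_b)-b}.$$
Therefore
$$\Psi'-\beta\Psi=\beta Ea\,\frac{\xi/\xi(t_b)-1}{1-c(t_b)}-\alpha E\,\frac{\xi-a}{1-c_a}.$$
Since $\xi\ge\xi(t_b)$, $\beta\ge\alpha$, and $c(t_b)\ge c_a$, it follows that
$$\Psi'-\beta\Psi\ \ge\ -\alpha\xi\cdot\frac{E\,\big(1-a/\xi(t_b)\big)}{1-c_a}. \tag{5}$$

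On $[t_b,t_a]$ we have $(\ln\Phi)'\ge1-1/c_a$, so $a/b\ge E^{1/c_a-1}$. Hence $a/\xi(t_b)=c(t_b)\,a/b\ge c_aE^{1/c_a-1}$. By the weighted AM–GM inequality,
$$E\,\big(1-a/\xi(t_b)\big)\le E-c_aE^{1/c_a}\le1-c_a .$$
So (5) gives $\Psi'-\beta\Psi\ge-\alpha\xi$. Multiply by $e^{-\int_0^t\beta}$ and integrate over $[0,T')$. Since $0\le\Psi\le a\to0$ at $T'$, the left side of (4) is at least $\Psi(0)$, which is its right side.

**Deduction of the lemma.** Fix the seed. Let $Q_t$ be the undiscounted price offered to an agent arriving at time $t$, and let $\alpha_y(t):=\Pr(Q_t\le y)$. Agents willing to buy at valuation $v$ arrive with intensity $\alpha_v$. So the expected revenue is
$$\int_0^T\xi(t)\,\mathbb E\big[Q_t\mathbf 1\{Q_t\le v\}\big]\,e^{-\int_0^t\alpha_v}\,dt .$$
Moreover,
$$\mathbb E\big[Q_t\mathbf 1\{Q_t\le v\}\big]=v\alpha_v(t)-\int_0^v\alpha_y(t)\,dy\le v\alpha_v(t)-\int_1^v\alpha_y(t)\,dy .$$
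Set $\theta(y):=\theta_{\alpha_y}$, which is non-increasing in $y$. Applying (4) with $\alpha=\alpha_y$ and $\beta=\alpha_v$ bounds the revenue by $R_\theta(v)$. ∎

### Proof of Lemma 2

We write $J$ as an integral and bound its integrand by a total derivative, as in the calibration method of the calculus of variations. Let $G(t):=e^{-t}\Phi(t)$, so that $G'(t)=-e^{-t}\xi(t)$.

**Step 1: a pointwise inequality.** Fix $\sigma\in[0,T)$ and $\eta\in(0,1]$, and write $c=c(\sigma)$. Let $m,\tau$ be real numbers with $z:=e^{\tau-m}-1+\eta c\ge0$. We claim that
$$z\,e^m\big[G(\tau)-(1-\eta)G(m)\big]\ \le\ \eta^2\Big[c\,\Phi(\sigma)-(1-c)\int_\sigma^m\Phi\Big]. \tag{6}$$

Define $s$ by $e^{s-m}=1-c+z/\eta>0$. Then $e^\tau=\eta e^s+(1-\eta)e^m$. The function $x\mapsto G(\ln x)$ is convex on $(0,\infty)$, since its derivative $-\xi(\ln x)/x^2$ is non-decreasing. Hence $G(\tau)-(1-\eta)G(m)\le\eta G(s)$. So the left side of (6), divided by $\eta^2$, is at most
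$$\big(1-(1-c)e^{m-s}\big)\Phi(s)\ \le\ c\,\Phi(s)-(1-c)(m-s)\Phi(s)\ \le\ c\,\Phi(s)-(1-c)\int_s^m\Phi .$$
The first inequality uses $e^x\ge1+x$. The second holds for either order of $s$ and $m$, because $\Phi$ is non-increasing.

The last expression has derivative $\Phi(s)-c(\sigma)\xi(s)$ in $s$. By log-concavity, this is non-negative for $s\le\sigma$ and non-positive for $s\ge\sigma$. The maximum is thus at $s=\sigma$, which proves (6).

**Step 2: rewriting $J$.** For $\sigma\in[0,t_0]$, write $q=q_{\rm c}$ and set
$$\tau(\sigma):=\theta(q(\sigma)),\qquad\kappa(\sigma):=k/\xi(\sigma)\in(0,1).$$
Both functions are non-decreasing, and $q'=-q(1-\kappa)/\kappa$. Define a Lipschitz function $m$ by
$$e^{m(\sigma)}:=q(\sigma)\Big[\frac{e^{\tau(0)}}h+\int_0^\sigma\frac{e^{\tau(s)}}{\kappa(s)q(s)}\,ds\Big].$$
Then $m(0)=\tau(0)\ge0$, and $\kappa m'=e^{\tau-m}-1+\kappa$ almost everywhere.

This last quantity is non-negative. Indeed, $(1/q)'=(1-\kappa)/(\kappa q)$, so the monotonicity of $\tau$ and $\kappa$ gives
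$$e^{m(\sigma)}\le e^{\tau(\sigma)}q(\sigma)\Big[\frac1h+\frac{1/q(\sigma)-1/h}{1-\kappa(\sigma)}\Big]\le\frac{e^{\tau(\sigma)}}{1-\kappa(\sigma)} .$$

Substituting $y=q(s)$ in the definition of $R_\theta$ gives
$$R_\theta(q(\sigma))=q(\sigma)\Phi(\tau(\sigma))-e^{\tau(\sigma)}\int_\sigma^{t_0}G(\tau(s))\,q(s)\,\frac{1-\kappa(s)}{\kappa(s)}\,ds .$$
Insert this in $J$ and exchange the two integrals. The result is
$$J(R_\theta)=\Phi(\tau(0))+\int_0^{t_0}\frac{\Phi(\tau)-(1-\kappa)e^mG(\tau)}\kappa\,d\sigma=\Phi(\tau(0))+\int_0^{t_0}m'e^mG(\tau)\,d\sigma . \tag{7}$$

**Step 3: integration.** Let
$$\eta(\sigma):=k/\Phi(\sigma)\in(0,1],\qquad D(\sigma):=\int_\sigma^{m(\sigma)}\Phi .$$
Then $\eta c=\kappa$, $\eta'=\eta(1-c)/c$, and $D'=\Phi(m)m'-\Phi(\sigma)$. Apply (6), in which $z=\kappa m'$, and divide by $\kappa$. Almost everywhere,
$$m'e^mG(\tau)\le(1-\eta)\Phi(m)m'+\eta\,\Phi(\sigma)-\eta'D=\Phi(\sigma)+\big((1-\eta)D\big)' .$$
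The total derivative has non-positive integral over $[0,t_0]$, because $\eta(t_0)=1$ and $D(0)\ge0$. Using (7) and $\Phi=\Phi'+\xi$, we conclude that
$$J(R_\theta)\le\Phi(0)+\int_0^{t_0}\Phi=\Phi(t_0)+\int_0^{t_0}\xi=kZ .\qquad∎$$

### Proof of Lemma 3

Since $c$ is continuous and fails to be non-increasing, there are $0<t_0<t_1<T$ with $c_0:=c(t_0)<c_1:=c(t_1)$. Choose $h$ so that this $t_0$ solves (1), and let $k=\Phi(t_0)$. For $u\in(0,t_0]$, set
$$\Gamma(u):=\frac{e^{u-t_0}}{q_{\rm c}(u)}\Big(1+\frac{q_{\rm c}(u)-1}{1-c_1}\Big).$$
We have $\Gamma(t_0)=1$. The left derivative of $\Gamma$ at $t_0$ is $1-\frac{1-c_0}{c_0}\cdot\frac{c_1}{1-c_1}<0$. So we can fix $u\in(0,t_0)$ with $\Gamma(u)>1$. Let $p:=q_{\rm c}(u)>1$.

**Construction.** For small $\varepsilon>0$, define
$$A:=e^{-t_1}\big(\Phi(t_1)-\Phi(t_1+\varepsilon)\big),\qquad B:=(p-1)\int_{t_1}^{t_1+\varepsilon}\xi(s)e^{-s}\,ds .$$
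As $\varepsilon\to0$, we have $A\sim\varepsilon e^{-t_1}\xi(t_1)(1-c_1)$ and $B/A\to(p-1)/(1-c_1)$.

For $\tilde k$ near $k$, define $\tilde t$ near $t_0$, $\tilde u$ near $u$, and $\tilde p>p$ by
$$\Phi(\tilde t)-Ae^{\tilde t}=\tilde k,\qquad\int_{\tilde u}^{\tilde t}\Big(\frac\xi{\tilde k}-1\Big)=\ln p,\qquad\tilde p=p+\frac{(A+B)e^{\tilde u}}{\tilde k}.$$
Since $\xi(t_0)>k$, these solutions exist and depend continuously on $(\varepsilon,\tilde k)$ near $(0,k)$. Also, $\xi>\tilde k$ on $[0,\tilde t]$. Consider the following undiscounted price path:

- on $[0,\tilde u)$, a $\tilde k$-descent ending at $\tilde p$;
- on $[\tilde u,\tilde t)$, a $\tilde k$-descent from $p$ to $1$;
- on $[\tilde t,T]$, the price $1$, except for the price $p$ on $[t_1,t_1+\varepsilon]$.

Its initial price $\tilde h$ satisfies
$$\ln\tilde h=\int_0^{\tilde t}\Big(\frac\xi{\tilde k}-1\Big)+\ln\frac{\tilde p}p .$$

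**Revenue.** On $[\tilde t,t_1]$, equation (2) gives $C_v(t)=\Phi(t)-Ae^t$ for $1\le v<p$, and $C_v(t)=\Phi(t)+Be^t$ for $v\ge p$.

If $v<p$, then $C_v(\tilde t)=\tilde k$, so the revenue is $\tilde kv$ by (3). If $v\ge p$, then (3) gives
$$C_v(\tilde u)=\tilde kp+(A+B)e^{\tilde u}=\tilde k\tilde p .$$
The revenue is therefore $\tilde k\tilde p$ for $v\in[p,\tilde p]$, and $\tilde kv$ for $v\in[\tilde p,\tilde h]$. So it is at least $\tilde kv$ on all of $[1,\tilde h]$.

**Choice of parameters.** First take $\tilde k=k$. Then $t_0-\tilde t=Ae^{t_0}/(\xi(t_0)-k)+o(\varepsilon)$, and so
$$\ln\tilde h-\ln h=-\frac{Ae^{t_0}}k+\frac{(A+B)e^u}{kp}+o(\varepsilon)=\frac{Ae^{t_0}}k\big(\Gamma(u)-1\big)+o(\varepsilon).$$
Fix a small $\varepsilon$ for which this is positive. By continuity, $\tilde h>h$ still holds for some $\tilde k>k$. The resulting path has ratio at least $\tilde k/\Phi(0)>\rho(\mathcal M_{\rm c})$ on $[1,h]$. ∎

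## B Omitted Proofs for the Improvements on $\mathcal M_{\rm c}$

For an adaptive mechanism, let $Q_i$ be the undiscounted price offered to agent $i$ if all earlier agents reject. It is a function of the seed and of $W_1,\dots,W_i$, and it does not depend on $v$.

### Proof of Theorem 2

**Upper bound.** Given that no sale occurs by time $t_0$, the expected revenue is at most $v\Phi(t_0)=kv$, because later arrivals are independent of the past. A sale to agent $i$ yields $\xi(W_i)Q_i\le kv+(\xi(W_i)-k)Q_i$. Since $\xi>k$ on $[0,t_0]$,
$$R_{\mathcal M}(v)\le kv+\mathbb E\sum_{i:\,W_i\le t_0}\big(\xi(W_i)-k\big)\,Q_i\,\mathbf 1\{Q_i\le v\}.$$
Let $V$ be an independent valuation in $[1,h]$ with $\Pr(V\ge x)=1/x$ for $x\in[1,h]$. Then $\mathbb EV=1+L$, and $x\Pr(V\ge x)\le1$ for every $x\ge0$. By (1),
$$\mathbb E\,R_{\mathcal M}(V)\le k(1+L)+\int_0^{t_0}(\xi-k)=k(1+2L).$$
Hence $\inf_vR_{\mathcal M}(v)/v\le k(1+2L)/(1+L)$, which is the claimed bound.

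**Sharpness.** Fix $h$ and take a small $\varepsilon>0$. Let $t_1:=\varepsilon L+\varepsilon^2$ and $T:=t_1+2/\varepsilon+1$. Let $\xi$ equal $1$ on $[0,\varepsilon L]$, $\varepsilon$ on $[t_1,T-1]$, and $0$ at $T$, with linear interpolation in between.

Write $x_+=\max\{x,0\}$. If $k>\varepsilon$, then (1) gives
$$k\le\varepsilon+\int_{t_0}^T(\xi-\varepsilon)_+,\qquad kL\le\int_0^{t_0}(\xi-\varepsilon)_+ .$$
Adding these yields $k(1+L)\le\varepsilon+t_1$. In all cases, therefore, $k\le\varepsilon+\varepsilon^2$.

Now consider the path
$$q(t)=\begin{cases}\max\{1,\ he^{-(1+L)t/(\varepsilon L)}\}&\text{if }t<t_1,\\ \max\{1,\ he^{-\varepsilon L(t-t_1)}\}&\text{if }t\ge t_1.\end{cases}$$
At any time up to $t_1$, the item is available with probability at least $e^{-t_1}$. Direct integration gives
$$\int_0^{\varepsilon L}q(t)\,\mathbf 1\{q(t)\le v\}\,dt=\frac{\varepsilon L}{1+L}\,v .$$
The second markdown reaches $v$ by time $t_1+1/\varepsilon$, when the plateau still has length at least $1/\varepsilon$. So, uniformly in $v$ as $\varepsilon\to0$, the revenue is at least
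$$e^{-t_1}\,\varepsilon v\Big[\frac L{1+L}+\int_0^{1/\varepsilon}e^{-(1+\varepsilon L)x}\,dx\Big]=\varepsilon v\Big(2-\frac1{1+L}-o(1)\Big).$$
Comparing with $k\le\varepsilon+\varepsilon^2$ completes the proof. ∎

### Proof of Theorem 3

We use the original time units and continue the arrival process beyond $T$. For each $\varepsilon>0$ there is $K_\varepsilon$ such that
$$|1-\xi(t)-\gamma t|\le\varepsilon\gamma t+K_\varepsilon t^2\qquad\text{for all }t\ge0. \tag{8}$$
In particular, $\Phi(0)=1-O(\delta)$. Replacing $\Phi(0)$ by $1$ therefore changes any competitive ratio by $O(\delta)=o(\sqrt\delta)$.

**The ratio of $\mathcal M_{\rm c}$.** Equation (1) now reads $\lambda\int_0^{t_0}(\xi-k)=kL$, with $k<\xi(t_0)$. Thus $\int_0^{t_0}(\xi(s)-\xi(t_0))\,ds\le L/\lambda$. As a function of $t_0>0$, this integral is positive, non-decreasing, and asymptotic to $\gamma t_0^2/2$ at $0$. Hence $t_0=O(\lambda^{-1/2})$. By (8),
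$$1-k=\mathbb E\big[1-\xi(t_0+W_1)\big]=\gamma t_0+o(\lambda^{-1/2}).$$
It follows that $\int_0^{t_0}(\xi-k)=\gamma t_0^2/2+o(1/\lambda)$. So $\lambda\gamma t_0^2/2\to L$, and $1-k\sim\sqrt{2\delta L}$.

**The guarantee of $\mathcal M_{\rm a}$.** Write $v=e^{y(s)}$ with $s\in[0,n]$. The buyer is the first agent $I$ with $I-1+U\ge s$. The overshoot $X:=I-1+U-s$ is uniform on $[0,1)$. Hence $\mathbb EI=s+1$ and $I\le n+2$. Also, $I$ is independent of the arrivals.

The revenue divided by $v$ is
$$\xi(W_I)e^{-g}\ge1-\big(1-\xi(W_I)\big)-g,\qquad\text{where }g:=y(s)-y(s+X).$$
Convexity of $y$ gives $g\le2\delta(n-s)X$, so $\mathbb Eg\le\delta(n-s)$. By (8),
$$\mathbb E\big[1-\xi(W_I)\big]\le(1+\varepsilon)\delta(s+1)+K_\varepsilon\frac{(n+2)(n+3)}{\lambda^2}.$$
Uniformly in $s$, the two losses sum to at most $(1+\varepsilon)\delta n+O_\varepsilon(\delta)$, and $\delta n=\sqrt{\delta L}$.

For the linear discount, $\gamma=1/T$ and $1-\xi(t)\le\gamma t$ for all $t\ge0$. The sum of the losses is then at most $\delta(n+1)$. Since $\Phi(0)\le1$, this proves the non-asymptotic bound.

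**The bound for all adaptive mechanisms.** Fix $\varepsilon\in(0,1)$. Since $\xi'(0)=-\gamma<0$ and $\xi$ is monotone, there is $\varepsilon'\in(0,1)$ such that, for all $t,g\ge0$,
$$1-\xi(t)e^{-g}\le\varepsilon'\quad\Longrightarrow\quad1-\xi(t)e^{-g}\ge(1-\varepsilon)(\gamma t+g). \tag{9}$$
By the strong law of large numbers, there is $K\ge0$, independent of $\lambda$, such that with probability at least $1-\varepsilon$,
$$\lambda W_i\ge(1-\varepsilon)i-K\qquad\text{for all }i. \tag{10}$$
Fix the seed and an arrival sequence satisfying (10). This fixes every $Q_i$. For $s\in[0,n]$, let $\ell(s)\in[0,1]$ be one minus the ratio of the revenue to $v$, at valuation $v=e^{y(s)}$. We claim that
$$\int_0^n\ell(s)\,ds\ge(1-\varepsilon)^2L-o(1), \tag{11}$$
uniformly over mechanisms, seeds, and such arrival sequences.

We may assume $\int_0^n\ell\le L$. Then the set $S:=\{s:\ell(s)\le\varepsilon'\}$ has measure $N\ge n-L/\varepsilon'$. Let $S_i$ be the part of $S$ on which agent $i$ buys, let $d_i$ be its measure, and let $r_i:=\sum_{j>i}d_j$. The sets $S_i$ partition $S$, and only finitely many are non-empty. They are ordered from left to right, since lower valuations buy no earlier.

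If $d_i>0$, let $s_i:=\sup S_i$. Then $n-s_i\ge r_i$ and $\ln Q_i\le y(s_i)$. So, for $s\in S_i$,
$$y(s)-\ln Q_i\ge\delta\big[2r_i(s_i-s)+(s_i-s)^2\big].$$
The right side increases with $s_i-s$, so its integral over $S_i$ is at least $\delta(r_id_i^2+d_i^3/3)$. Together with (9) and (10), this gives
$$\int_0^n\ell\ \ge\ (1-\varepsilon)^2\,\delta\sum_{i\ge1}\Big(i\,d_i+r_id_i^2+\frac{d_i^3}3\Big)-K\delta n .$$
We have $\sum_ii\,d_i=\sum_i(r_i+d_i)$. Also $1+d^2\ge2d$ and $d+d^3/3\ge d^2$ for $d\ge0$. The sum is therefore at least
$$\sum_{i\ge1}(2r_id_i+d_i^2)=\sum_{i\ge1}(r_{i-1}^2-r_i^2)=N^2 .$$
Since $\delta N^2\to L$ and $\delta n\to0$, this proves (11).

Finally, take expectations over seeds and arrivals, using $\ell\ge0$ when (10) fails, and divide by $n$. Some valuation then has expected relative loss at least
$$\big((1-\varepsilon)^3-o(1)\big)\frac Ln=\big((1-\varepsilon)^3-o(1)\big)\sqrt{\delta L}.$$
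As $\varepsilon$ is arbitrary, this matches the guarantee of $\mathcal M_{\rm a}$. ∎
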